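# Hazard Estimation to the End of Follow-Up: Sharp Censoring Thresholds for Kolmogorov-Arnold Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A log-hazard represented by a Kolmogorov-Arnold Network (KAN) with $r$-smooth edges can be estimated at the rate $n^{-r/(2r+1)}\sqrt{\log n}$ at any depth. This guarantee stops short of the end of follow-up because it assumes censoring positivity. We determine how far it extends when the probability of remaining uncensored vanishes like $(1-t)^\gamma$. The rate is attainable over the whole follow-up if and only if $\gamma\le 1+1/(2r)$ for one layer, and if and only if $\gamma\le 1/(2r)$ for depth and width at least two. Uniform censoring lies between these thresholds for every $r$, so under uniform recruitment depth costs a power of $n$. The minimax rate then falls from $n^{-1/3}$ to $n^{-3/10}$ for Lipschitz edges. For two layers with $r=2$ it falls from $n^{-2/5}$ to $n^{-3/8}$, up to logarithms. We also find the thresholds for the survival function and, for every smoothness and depth, the exact order at which the risk grows as the evaluation horizon approaches the end of the study.

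## 1 Introduction

Clinical studies often recruit patients over time and close on a common date. Only the earliest recruits can be followed for the full length of such a study, so the risk set shrinks to nothing at the end of follow-up. With recruitment at a constant rate, it shrinks linearly.

A proportional hazards model copes with this by learning covariate effects early and carrying them forward. More flexible models allow effects to change with time, and may therefore have to learn them from the few subjects who remain.

Kolmogorov-Arnold Networks (KANs) [2] contain both kinds of model. Boulitsakis Logothetis, Wood and Liò [1] represent the log-hazard by a KAN in the covariates and time. One layer gives an additive proportional hazards model, and further layers give interactions and time-varying effects. Their estimator, KAPLAN-HR, has Hellinger rate $n^{-r/(2r+1)}\sqrt{\log n}$ at every depth. Their Corollaries 1 and 2 transfer this rate to the log-hazard and the survival function in $L^2$. The corollaries apply on an interval $[0,\tau]$, $\tau<1$, where the probability of remaining uncensored is bounded below. On such an interval, depth has no effect on the exponent.

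We show that depth does affect the exponent when $\tau=1$. Our contributions are as follows. (i) We find the exact orders of vanishing that the two rates tolerate, and show that a deep KAN tolerates exactly one order less than an additive model. (ii) We give matching upper and lower bounds on the minimax risk as $\tau$ approaches one. (iii) We determine the minimax exponent over the whole follow-up under uniform censoring, for Lipschitz edges at every depth and for $r=2$ at depth two. (iv) We show that every estimator loses a power of $n$ on some fixed target.

## 2 Preliminaries

We observe $n$ independent copies of $(X,Y,\Delta)$, where $X\in\mathcal X=[0,1]^d$, $d\ge1$, $Y=\min\{T,C\}$ and $\Delta=\mathbb 1\{T\le C\}$. The censoring time $C$ lies in $[0,1]$, and $S_C(t\mid\mathbf x)=\mathbb P(C\ge t\mid X=\mathbf x)$. The covariate distribution $P_X$ is arbitrary.

**Hazard model** The event time $T$ has conditional hazard $e^{g^*(\mathbf x,t)}$ on $[0,1]$ and survival function $S^*(t\mid \mathbf x)=\exp(-\int_0^te^{g^*(\mathbf x,u)}du)$. A KAN of depth $D$ computes

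$$\mathbf z^{(0)}=(\mathbf x,t),\qquad z_j^{(l)}=\sum_i\varphi_{l,i,j}\big(z_i^{(l-1)}\big),\qquad l=1,\dots,D,$$

with $Q$ nodes in each hidden layer and one output node.

Fix an integer $r\ge1$ and constants $1\le M_0<M$. As in [1], $\mathcal F_r^{\rm KAN}$ consists of the networks with $\|g\|_\infty\le M_0$ whose edges satisfy $\|\varphi\|_{W^{r,\infty}}:=\max_{0\le j\le r}\|\varphi^{(j)}\|_\infty\le M$. First-layer edges are defined on $[0,1]$. We define the others on $[-B,B]$, where $B=M\max(d+1,Q)$ bounds every node value.

**Minimax risk** Write $\|f\|_{L^2(\tau)}^2=\mathbb E_X\int_0^\tau f(X,t)^2dt$ and

$$R_{n,1}(\tau)=\inf_{\hat g_n}\sup\mathbb E\|\hat g_n-g^*\|_{L^2(\tau)},\qquad R_{n,3}(\tau)=\inf_{\hat S_n}\sup\mathbb E\|\hat S_n-S^*\|_{L^2(\tau)}.$$

The suprema run over all distributions satisfying the assumptions in Section 4. The index $\nu\in\{1,3\}$ records that a unit log-hazard error on $[1-h,1]$ causes a squared loss of order $h^\nu$.

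## 3 Methodology

Our main lower bound uses two-layer networks of the form

$$g(\mathbf x,t)=\varphi\big(x_1+\beta(1-t)\big)-\varphi(x_1).\tag{1}$$

The outer edge $\varphi$ consists of $1/k$ unknown bumps of width about $k$. The time edge $\beta$ has height $k/2$ and vanishes outside a late window of length about $h$. It is admissible when $k$ is at most a small multiple of $h^r$.

Before the window, the two terms in (1) cancel exactly. Inside it, all $1/k$ bumps become visible. An additive model at the same resolution has only about $h/k$ parameters that must be learned in that window, namely those of the baseline hazard. The extra factor $1/h$ costs one order of vanishing.

Our upper bounds maximise the weighted log-likelihood

$$\mathcal L_n^w(g)=\frac1n\sum_{i=1}^n\Big[\Delta_i\,w(1-Y_i)\,g(X_i,Y_i)-\int_0^{Y_i}w(1-t)\,e^{g(X_i,t)}dt\Big]$$

over finite nets. Fitting separately on dyadic windows of the remaining time $1-t$ attains the thresholds. To attain the exponent for $r=2$, we fit one network to all the last windows together, with weight $(1-t)^{-\gamma}$. The estimators use $\gamma$ and the class parameters. They do not use $P_X$ or $S_C$.

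## 4 Theoretical Analysis

**Assumptions**

- (A1) $T\perp C\mid X$.
- (A2) $g^*\in\mathcal F_r^{\rm KAN}$.
- (A3) $\kappa^{-1}(1-t)^\gamma\le S_C(t\mid\mathbf x)\le\kappa(1-t)^\gamma$ for all $\mathbf x$ and $t$, with fixed $\gamma>0$ and $\kappa\ge1$.

Assumptions (A1) and (A2) come from [1]. Assumption (A3) gives censoring positivity on every $[0,\tau]$ with $\tau<1$, but not on $[0,1]$. Uniform recruitment over a period of positive length gives $\gamma=1$. All our lower bounds use uniform $X$ and the known law $S_C(t\mid \mathbf x)=(1-t)^\gamma$, which satisfies the censoring condition (C3) of [1].

Define

$$\gamma_\nu=\frac{\nu(2r+1)}{2r}-1,\qquad\text{so that}\qquad\gamma_1=\frac1{2r},\quad\gamma_3=2+\frac3{2r}.$$

The statements below hold for large $n$. Implied constants depend only on $r,d,D,Q,M_0,M,\gamma,\kappa$.

**Theorem 1 (Deep networks).** *Let $D\ge2$, $Q\ge2$, $\nu\in\{1,3\}$ and $h_n=n^{-1/(2r^2+r+1+\gamma)}$. Under (A1)–(A3):*

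*(i) If $\gamma<\gamma_\nu$, then $R_{n,\nu}(\tau)\asymp n^{-r/(2r+1)}$ uniformly in $\tau\in[4/5,1]$. If $\gamma=\gamma_\nu$, then $R_{n,\nu}(1)\lesssim n^{-r/(2r+1)}\sqrt{\log n}$.*

*(ii) If $\gamma>\gamma_\nu$, then uniformly in $\tau\in[4/5,1-h_n]$,*

$$R_{n,\nu}(\tau)\asymp\big(n(1-\tau)^{\gamma-\gamma_\nu}\big)^{-r/(2r+1)}.$$

*(iii) If $\gamma>\gamma_\nu$, then*

$$n^{-\frac{r^2+\nu/2}{2r^2+r+1+\gamma}}\lesssim R_{n,\nu}(1)\lesssim n^{-\frac{r+\nu/2}{2r+2+\gamma}}.$$

*The two bounds coincide when $r=1$.*

**Theorem 2 (One layer).** *Let $D=1$ and $\nu\in\{1,3\}$. Under (A1)–(A3):*

$$R_{n,\nu}(1)\ \begin{cases}\asymp n^{-r/(2r+1)}&\text{if }\gamma<\gamma_\nu+1,\\ \lesssim n^{-r/(2r+1)}\sqrt{\log n}&\text{if }\gamma=\gamma_\nu+1,\\ \gtrsim n^{-(r+\nu/2)/(2r+1+\gamma)}&\text{if }\gamma>\gamma_\nu+1.\end{cases}$$

**Corollary 1 (Censoring thresholds).** *The bound $R_{n,\nu}(1)\lesssim n^{-r/(2r+1)}\sqrt{\log n}$ holds for $D=1$ if and only if $\gamma\le\gamma_\nu+1$. It holds for $D,Q\ge2$ if and only if $\gamma\le\gamma_\nu$. When it fails, it fails by a power of $n$.*

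This follows because each lower-bound exponent equals $r/(2r+1)$ at its threshold and is strictly decreasing in $\gamma$. In particular, under uniform censoring the survival function rate of [1] is attainable on $[0,1]$ at every depth. The log-hazard rate is not attainable for deep networks.

For $r=2$ and two layers, the family (1) is least favourable over the whole follow-up, up to logarithms.

**Theorem 3 (Exact exponent for two layers).** *Let $r=2$, $D=2$, $Q\ge2$ and $1/4<\gamma\le1$. Under (A1)–(A3):*

$$n^{-9/(22+2\gamma)}\lesssim R_{n,1}(1)\lesssim n^{-9/(22+2\gamma)}(\log n)^{5/2}.$$

| | $D=1$ | $D\ge2$, $Q\ge2$ |
|---|---|---|
| Threshold for the log-hazard | $1+\frac1{2r}$ | $\frac1{2r}$ |
| Threshold for the survival function | $3+\frac3{2r}$ | $2+\frac3{2r}$ |
| Log-hazard rate, $\gamma=1$, $r=1$ | $n^{-1/3}$ | $n^{-3/10}$ |
| Log-hazard rate, $\gamma=1$, $r=2$ | $n^{-2/5}$ | $n^{-3/8}$ |

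*Table 1: Estimation over the whole follow-up. The last entry is sharp up to logarithms for $D=2$ and is a lower bound for $D\ge3$.*

The corollaries in [1] are $O_P$ statements about a fixed target, whereas a minimax bound lets the target vary with $n$. The next result rules out the fixed-target extension too, even at width one.

**Theorem 4 (Fixed target).** *Let $D\ge2$ and $Q\ge1$. Let $X$ be uniform, and let $C$ be uniform on $[0,1]$ and independent of $(X,T)$. For every sequence of estimators there is a fixed $g^*\in\mathcal F_r^{\rm KAN}$ with*

$$\limsup_{n\to\infty}\mathbb P\Big(\|\hat g_n-g^*\|_{L^2(1)}\ge\frac{c\,n^{-a_r}}{\sqrt{\log n}}\Big)\ge\frac16,\qquad a_r=\frac{r(2r+1)}{(2r+1)^2+1}<\frac r{2r+1},$$

*where $c>0$ is a constant.*

**Proof outline** Appendix A derives the theorems from four propositions.

1. *Proposition 1: Hypercube bound.* It turns families such as (1) into lower bounds.
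2. *Proposition 2: Window likelihood bound.* It controls maximum likelihood on one dyadic window. Summing over windows gives the upper bounds in Theorems 1 and 2.
3. *Proposition 3: Leverage bound.* In a space of exponential sums that is invariant under time shifts, the regularised degrees of freedom cannot concentrate at an endpoint.
4. *Proposition 4: Weighted score bound.* We split a two-layer network by time scale and approximate each piece in one of a controlled number of shift-invariant spaces. Proposition 3 then bounds the noise from the last windows, which gives Theorem 3.

## 5 Related Work

**Rates for compositional models** Horowitz and Mammen [3] obtained the univariate rate for nested additive regression, and Schmidt-Hieber [4] treated general compositions. Liu, Chatzi and Lai [5] give near-matching bounds for KAN regression with a design density bounded below. The hazard result that we extend is [1]. Juditsky, Lepski and Tsybakov [6] showed that $f(\varphi_1(x_1)+\varphi_2(x_2))$ is polynomially harder to estimate in the sup-norm than in $L^2$. Their examples are the closest precedent for ours, particularly for the perturbation of an inner function beneath a narrow outer bump in Theorem 4. To our knowledge, the dependence of the censoring threshold on depth is new, as are the rates above the threshold in Theorems 1, 3 and 4.

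**Vanishing information** Gill [7] studied the Kaplan-Meier estimator up to the end of follow-up. Gaïffas [8] and Antoniadis, Pensky and Sapatinas [9] obtained rates for univariate regression when the design density has a zero. Theorem 2 is the hazard counterpart of that theory and serves as our baseline. Work on covariate shift [10, 11] treats related questions for unstructured smoothness classes.

**Proof techniques** The hypercube argument is Assouad's [12], and the passage to a fixed target follows the method of individual lower bounds [13, Ch. 3]. Avron et al. [14] used time shifts to bound the ridge leverage of Fourier features in terms of the distance to the nearest endpoint. Proposition 3 combines a shift argument with the log-determinant identity familiar from online regression [15]. This gives a bound that holds at the endpoint itself and allows covariate-dependent amplitudes.

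## 6 Conclusion

Additive and deep KAN hazard models have the same minimax exponent under censoring positivity. We showed that they separate at the end of follow-up, by exactly one order of vanishing of the risk set. Uniform recruitment is enough to cause this separation for the log-hazard, while the survival function keeps the univariate rate.

**Limitations** The thresholds and the dependence on $\tau$ in Theorem 1 are sharp for all $r$ and $D$. Above the threshold and at $\tau=1$, we determine the exponent only for $r=1$ and in the setting of Theorem 3. In the other cases the gap in Theorem 1(iii) remains open. Our estimators search finite nets and are not computationally practical. The lower bounds apply to KAPLAN-HR, but we do not show that it attains the upper bounds.

## Appendix A: Proofs

### A.1 Notation

From now on, all functions are written in the remaining time $s=1-t$. For an interval $I$, let $\|f\|_I^2=\mathbb E_X\int_I|f(X,s)|^2ds$. Put $\rho=2r/(2r+1)$ and $\ell=\log n$, so that $\gamma_\nu=\nu/\rho-1$. A dyadic number is one of the form $2^{-j}$, $j\ge1$. We write $\mathbb P_n$ for the sample average and $\dagger$ for the conjugate transpose.

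### A.2 Setup

By (A1)–(A3), the probability of being at risk satisfies $\mathbb P(Y\ge1-s\mid X)\asymp s^\gamma$. For bounded $u$, define

$$Z(u)=\Delta\,u(X,1-Y)-\int_{1-Y}^1u(X,s)e^{g^*(X,s)}ds,\qquad \mathbb Z_n(u)=\mathbb P_nZ(u).$$

This is an integral against the counting process martingale. It has mean zero and second moment $\mathbb E\int_{1-Y}^1|u|^2e^{g^*}ds$ [16, Ch. II]. Hence

$$\mathbb E|Z(u)|^2\lesssim\sigma^2(u):=\mathbb E_X\int_0^1s^\gamma|u|^2ds,\qquad|Z(u)|\lesssim\|u\|_\infty.\tag{2}$$

For a bounded weight $w\ge0$ and $\|f\|_\infty\lesssim1$, let

$$V^w(f)=\int_{1-Y}^1w\,e^{g^*}(e^f-1-f)\,ds\ge0.$$

Direct substitution and $e^f-1-f\asymp f^2$ give

$$\mathcal L_n^w(g^*+f)-\mathcal L_n^w(g^*)=\mathbb Z_n(wf)-\mathbb P_nV^w(f),\qquad\mathbb EV^w(f)\asymp\mathbb E_X\int_0^1ws^\gamma f^2ds.\tag{3}$$

For $w=1$, the last expectation $\mathbb EV^w(f)$ is the Kullback-Leibler divergence for one observation.

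If $\|\hat g\|_\infty\lesssim1$, its survival function satisfies $|\hat S-S^*|\lesssim\int_s^1|\hat g-g^*|$. Hardy's inequality $\int_0^\infty(\int_s^\infty f)^2ds\le4\int_0^\infty s^2f^2ds$ therefore shows that the squared loss with index $\nu$ and horizon $\tau$ is at most a constant times

$$\mathbb E_X\int_{1-\tau}^1s^{\nu-1}(\hat g-g^*)^2ds.\tag{4}$$

Finally, fix two smooth functions on $\mathbb R$. The bump $b\ge0$ is nonzero, is supported in $[1/2,1]$, and has $\|b\|_{W^{r,\infty}}\le1$. The plateau $\chi$ takes values in $[0,1]$, is supported in $[2,5]$, and equals one on $[3,4]$.

### A.3 Propositions

**Proposition 1 (Hypercube bound).** *Let $X$ be uniform and $S_C=s^\gamma$. Let $g_\omega\in\mathcal F_r^{\rm KAN}$ for $\omega\in\{0,1\}^m$, and let the target $\Theta_\omega$ be $g_\omega$ or its survival function. Suppose that:*

*(i) there are $m$ disjoint sets $\Omega_i\subset\mathcal X\times I$ such that $\Theta_\omega$ restricted to $\Omega_i$ depends only on $\omega_i$, and its two versions are at $L^2(\Omega_i)$ distance at least $a$;*

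*(ii) $n\sigma^2(g_\omega-g_{\omega'})\le c_0$ whenever $\omega$ and $\omega'$ differ in one coordinate, where $c_0>0$ is a sufficiently small constant.*

*Then, for uniformly random $\omega$, every estimator satisfies $\mathbb P(\|\hat\Theta-\Theta_\omega\|_I\ge a\sqrt m/4)\ge1/6$.*

**Proposition 2 (Window likelihood bound).** *Let $I=[h,2h]\subset(0,1]$ and $w=\mathbb 1_I$. Let $\hat g$ maximise $\mathcal L_n^w$ over a finite set $\mathcal N$ of functions with sup-norm $\lesssim1$. Then*

$$\mathbb E\|\hat g-g^*\|_I^2\lesssim\min_{g\in\mathcal N}\|g-g^*\|_I^2+\frac{\log(2|\mathcal N|)}{nh^\gamma}.$$

**Proposition 3 (Leverage bound).** *Let $\mathbf e(\mathbf x,s)=(\alpha_j(\mathbf x)e^{\mathrm i\xi_js})_{j\le L}$, with $|\alpha_j|\le1$ and $\xi_j\in\mathbb R$. For a compact interval $J$ and $\lambda>0$, put $\Sigma=\lambda\,\mathrm{Id}+\int_J\mathbb E_X[\mathbf e\mathbf e^\dagger]\,ds$. Then, for every $s\in J$,*

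$$\mathbb E_X\big|\Sigma^{-1/2}\mathbf e(X,s)\big|^2\le\frac{2L}{|J|}\log\Big(1+\frac{|J|}\lambda\Big).$$

**Proposition 4 (Weighted score bound).** *In the setting of Theorem 3, take a dyadic $H\asymp n^{-1/(11+\gamma)}$ and put*

$$\delta=H^{9/2},\qquad I=[H^2,2H],\qquad w=s^{-\gamma}\mathbb 1_I.$$

*If $\mathcal N\subset\mathcal F_2^{\rm KAN}$ and $\log|\mathcal N|\lesssim H^{-2}$, then*

$$\Xi:=\max_{f\in\mathcal N-g^*}\frac{|\mathbb Z_n(wf)|}{\|f\|_I+\delta}\qquad\text{satisfies}\qquad\mathbb E\,\Xi\lesssim\ell^{5/2}\delta.$$

### A.4 Proof of Theorem 1

**Step 1 - The hard family.** Let $h\in[h_n,1/5]$, $m=\lceil C_0(nh^{1+\gamma})^{1/(2r+1)}\rceil$ and $k=1/m$, where $C_0$ is a large constant. Since $h\ge h_n$, we have $nh^{1+\gamma}\ge h^{-r(2r+1)}$, and so $k\le h^r/C_0$. Define

$$\varphi_\omega(z)=k^r\sum_{i=0}^{m-1}\omega_i\,b(z/k-i),\qquad\beta(s)=\frac k2\chi(s/h),$$

$$g_\omega(\mathbf x,s)=B^{2-D}\big[\varphi_\omega(x_1+\beta(s))-\varphi_\omega(x_1)\big].$$

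For large $C_0$, both $\varphi_\omega$ and $\beta$ have $W^{r,\infty}$ norm at most one. The bracket is a two-layer KAN with two hidden nodes. Each further layer applies $z\mapsto z/B$, and unused edges are zero. Since $|g_\omega|\le1$, we have $g_\omega\in\mathcal F_r^{\rm KAN}$.

**Step 2 - Lower bounds.** If $x_1\in[ik,(i+1)k)$, then both $x_1$ and $x_1+\beta(s)$ lie in $[ik,(i+3/2)k)$. Thus $g_\omega(\mathbf x,\cdot)$ and its survival function depend only on $\omega_i$. Let $\Omega_i$ be the product of this covariate cell with $[h,1]$.

Changing $\omega_i$ changes $g_\omega$ by at most $k^r$, and only on this cell with $s\in[2h,5h]$. Therefore

$$n\sigma^2(g_\omega-g_{\omega'})\lesssim nh^{1+\gamma}k^{2r+1}\le C_0^{-(2r+1)},$$

which gives condition (ii) of Proposition 1.

For $x_1=(i+y)k$ with $y\in[0,1/2]$,

$$g_\omega(\mathbf x,s)=B^{2-D}\omega_ik^r\,b\big(y+\chi(s/h)/2\big)\ge0.$$

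On $[3h,4h]$ this equals $B^{2-D}\omega_ik^rb(y+1/2)$. The two cumulative hazards therefore differ by $\gtrsim hk^rb(y+1/2)$ for every $s\in[h,2h]$. As they are bounded, so do the two survival functions.

Condition (i) thus holds with $a^2\asymp k^{2r+1}h^\nu$, and Proposition 1 gives

$$R_{n,\nu}(1-h)\gtrsim k^rh^{\nu/2}\asymp(nh^{\gamma-\gamma_\nu})^{-r/(2r+1)}.$$

The risk is nondecreasing in $\tau$. Taking $h=1/5$, $h=1-\tau$ and $h=h_n$ proves the lower bounds in (i), (ii) and (iii), respectively.

**Step 3 - Upper bounds.** Let $h_*$ be the largest dyadic number not exceeding $n^{-1/(2r+2+\gamma)}$. For each dyadic $h\ge h_*$, estimate $g^*$ on $[h,2h]$ as in Proposition 2, using a net of $\mathcal F_r^{\rm KAN}$ of radius $\varepsilon=(nh^{1+\gamma})^{-r/(2r+1)}$. By Lemma 1,

$$h^{\nu-1}\,\mathbb E\|\hat g-g^*\|_{[h,2h]}^2\lesssim h^{\nu-1}\Big(h\varepsilon^2+\frac{\varepsilon^{-1/r}}{nh^\gamma}\Big)\asymp(nh^{\gamma-\gamma_\nu})^{-\rho}.\tag{5}$$

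On $[0,h_*]$, use the network fitted on $[h_*,2h_*]$. By Lemma 2, its expected contribution to (4) is at most a constant times (5) at $h_*$ plus $h_*^{2r+\nu}$. These two quantities have the same order.

Summing (5) over all windows gives $n^{-\rho}$ if $\gamma<\gamma_\nu$, $\ell n^{-\rho}$ if $\gamma=\gamma_\nu$, and $h_*^{2r+\nu}$ if $\gamma>\gamma_\nu$, up to constants. For (ii), note that $h_n\ge h_*$ and sum only over $h>(1-\tau)/2$. Taking square roots completes the proof. $\square$

### A.5 Proof of Theorem 2

**Step 1 - Lower bounds.** Apply Proposition 1 to $g_\omega=\varphi_\omega(x_1)$ with $m=\lceil C_0n^{1/(2r+1)}\rceil$. Here $a^2\asymp k^{2r+1}$ for both losses, which gives $n^{-r/(2r+1)}$.

Next take $m=1$ and $g_\omega=c\,\omega h^r\chi(s/h)$, with $h=n^{-1/(2r+1+\gamma)}$ and a small constant $c$. Then $n\sigma^2(g_1-g_0)\lesssim c^2$ and $a\asymp h^{r+\nu/2}$, which gives the other lower bound.

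**Step 2 - Upper bounds.** Write $g^*=F^*(\mathbf x)+G^*(s)$, where $F^*=2\int_{1/2}^1g^*ds$. Then $\|G^*\|_{W^{r,\infty}}\le2M$. With half of the sample, fit the window $[1/2,1]$ as in (5) and average the fit over that window. This gives a bounded $\hat F$ with $\mathbb E\|\hat F-F^*\|^2_{L^2(P_X)}\lesssim n^{-\rho}$.

Let $\gamma\le\nu/\rho=\gamma_\nu+1$, and choose a dyadic $h_*$ with $h_*^{2r+\nu}\asymp n^{-\rho}$. For each dyadic $h\ge h_*$, apply Proposition 2 to the other half of the sample, with candidates $\hat F+G$. Here $G$ ranges over a net of the ball of radius $2M$ in $W^{r,\infty}[0,2h]$, with net radius $(nh^\gamma)^{-r/(2r+1)}\le1$. Lemma 1 gives

$$h^{\nu-1}\,\mathbb E\|\hat g-g^*\|^2_{[h,2h]}\lesssim h^{\nu-\gamma\rho}n^{-\rho}+\ell\,h^{\nu-1-\gamma}/n.$$

Extend the last fit to $[0,h_*]$ using Lemma 2, at an additional cost $h_*^{2r+\nu}\asymp n^{-\rho}$.

The first terms sum to $O(n^{-\rho})$ if $\gamma<\nu/\rho$, and to $O(\ell n^{-\rho})$ at equality. For the second terms, observe that

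$$\gamma+1-\nu\le\frac{2r+\nu}{2r},\qquad h_*^{-(2r+\nu)/(2r)}/n\asymp n^{-\rho}.$$

If $\gamma<\nu/\rho$, the inequality is strict, so their sum is smaller than $n^{-\rho}$ by a power of $n$. At equality their sum is geometric and is $O(\ell n^{-\rho})$. Now apply (4). $\square$

### A.6 Proof of Theorem 3

The lower bound is Theorem 1(iii). For the upper bound, use the notation of Proposition 4, and note that

$$n\delta^2\asymp H^{-2-\gamma}.\tag{6}$$

**Step 1 - Early windows.** On $[2H,1]$, use the fits from (5). Since $\gamma>1/4$, their total expected squared error is $\lesssim H(nH^{1+\gamma})^{-4/5}\asymp\delta^2$.

**Step 2 - Late windows.** Let $\mathcal N$ be an $H^4$-net of $\mathcal F_2^{\rm KAN}$ from Lemma 1, so that $\log|\mathcal N|\lesssim H^{-2}$. On $[0,2H]$, use the maximiser $g^*+\hat f$ of $\mathcal L_n^w$ over $\mathcal N$. Fix $g^*+\bar f\in\mathcal N$ with $\|\bar f\|_\infty\le H^4$, so that $\|\bar f\|_I\lesssim\delta$.

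For $f\in\mathcal N-g^*$ we have $0\le V^w(f)\lesssim\ell$ and $\mathbb EV^w(f)\asymp\|f\|_I^2$. By Lemma 3 and (6),

$$W:=\max_f\big(\tfrac12\mathbb EV^w(f)-\mathbb P_nV^w(f)\big)_+\qquad\text{satisfies}\qquad\mathbb EW\lesssim\ell H^{-2}/n\lesssim\delta^2.$$

Comparing the likelihoods at $\hat f$ and $\bar f$ through (3) gives

$$\|\hat f\|_I^2\lesssim W+\mathbb P_nV^w(\bar f)+\Xi\,(\|\hat f\|_I+\delta).$$

Hence $\|\hat f\|_I\lesssim\Xi+\delta+(W+\mathbb P_nV^w(\bar f))^{1/2}$. Proposition 4 yields $\mathbb E\|\hat f\|_I\lesssim\ell^{5/2}\delta$.

**Step 3 - The endpoint.** Lemma 2 gives $\|\hat f\|_{[0,H^2]}\lesssim\|\hat f\|_I+H^5$. Since $H^5\le\delta\asymp n^{-9/(22+2\gamma)}$, the theorem follows. $\square$

### A.7 Proof of Theorem 4

**Step 1 - Construction.** Choose closed intervals $I_j\subset(0,1)$ of positive length, $j\ge1$, and smooth functions $\chi_j$ with disjoint supports such that $\chi_j=1$ on $I_j$. Choose negative numbers $z_j$ increasing strictly to zero, so quickly that $\zeta=\sum_jz_j\chi_j$ has $W^{r,\infty}$ norm at most $1/2$.

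Divide $I_j$ into $m_j$ cells of length $k_j$, and put $h_j=k_j^r$. Take the $m_j$ successively so large that

$$2h_j\le z_{j+1}-z_j,\qquad h_{j+1}\le h_j^2,\qquad\log(1/h_j)\ge1/|I_j|.$$

For bits $\omega=(\omega_{ji})$, define

$$\eta_\omega(x_1)=\frac12\sum_j\sum_{i=0}^{m_j-1}\omega_{ji}h_j\,b\Big(\frac{x_1-\min I_j}{k_j}-i\Big),\qquad\psi(z)=\sum_jh_j^r\,b\Big(\frac{z-z_j}{h_j}\Big),$$

$$g_\omega(\mathbf x,s)=B^{2-D}\,\psi\big(\zeta(x_1)+\eta_\omega(x_1)+s\big).$$

In each sum the supports have disjoint interiors. Thus $\zeta+\eta_\omega$ and $\psi$ have $W^{r,\infty}$ norm at most one, and $g_\omega\in\mathcal F_r^{\rm KAN}$.

**Step 2 - One scale.** On cell $i$ of $I_j$, the function $g_\omega$ depends only on $\omega_{ji}$. Let $y\in[0,1]$ be the local coordinate on that cell. For $s\le h_j$,

$$g_\omega=B^{2-D}h_j^r\,b\big(s/h_j+\omega_{ji}b(y)/2\big).$$

For $s>h_j$, only later bumps of $\psi$ contribute, so $|g_\omega|\le h_{j+1}^r\le h_j^{r+1}$.

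Changing $\omega_{ji}$ therefore gives a squared separation $\gtrsim k_jh_j^{2r+1}$, while $\sigma^2(g_\omega-g_{\omega'})\lesssim k_jh_j^{2r+2}$. Take $n_j=\lfloor c'h_j^{-(2r+2+1/r)}\rfloor$ with $c'$ small, and let the bits be independent and fair. Apply Proposition 1 conditionally on the bits outside $I_j$. With probability at least $1/6$, the loss at sample size $n_j$ is

$$\gtrsim|I_j|^{1/2}h_j^{r+1/2}\gtrsim n_j^{-a_r}/\sqrt{\log n_j}.$$

**Step 3 - One target.** Let $p_j(\omega)$ be the probability of this event given $\omega$. The reverse Fatou lemma gives $\mathbb E_\omega\limsup_jp_j(\omega)\ge1/6$. Hence some $\omega$ has $\limsup_jp_j(\omega)\ge1/6$. $\square$

### A.8 Proofs of propositions

**Proof of Proposition 1.** By (3), for small $c_0$ the divergence between neighbouring $n$-sample laws is at most $1/8$. By Pinsker's inequality their total variation distance is at most $1/4$.

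Decode $\omega_i$ by choosing the version closest to $\hat\Theta$ on $\Omega_i$. Each bit is wrong with probability at least $3/8$. The fraction of wrong bits is therefore at least $1/4$ with probability at least $(3/8-1/4)/(3/4)=1/6$. Each wrong bit contributes at least $a^2/4$ to the squared loss. $\square$

**Proof of Proposition 2.** For $f\in\mathcal N-g^*$, put $\Lambda_f=V^w(f)-Z(wf)$. By (2), (3) and $0\le V^w(f)\lesssim1$,

$$|\Lambda_f|\lesssim1,\qquad\mathbb E\Lambda_f^2\lesssim\mathbb E\Lambda_f\asymp h^\gamma\|f\|_I^2.$$

The estimator minimises $\mathbb P_n\Lambda_f$, and $\mathbb E\min_f\mathbb P_n\Lambda_f\le\min_f\mathbb E\Lambda_f$. Lemma 3 now gives

$$h^\gamma\,\mathbb E\|\hat g-g^*\|_I^2\lesssim\min_f\mathbb E\Lambda_f+\log(2|\mathcal N|)/n.\qquad\square$$

**Proof of Proposition 3.** Put $\mathbf M(u)=\mathbb E_X[\mathbf e(X,u)\mathbf e(X,u)^\dagger]$ and $\mathbf D_u=\operatorname{diag}(e^{\mathrm i\xi_ju})$. Then $\mathbf D_u$ is unitary and $\mathbf M(u+v)=\mathbf D_v\mathbf M(u)\mathbf D_v^\dagger$.

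Let $l=|J|/2$. Reversing time if necessary, assume $[s-l,s]\subset J$. For $u\in[0,l]$, put $\Sigma_u=\lambda\,\mathrm{Id}+\int_0^u\mathbf M(v)dv$. Then

$$\Sigma\succeq\lambda\,\mathrm{Id}+\int_{s-u}^s\mathbf M(v)dv=\mathbf D_{s-u}\Sigma_u\mathbf D_{s-u}^\dagger.$$

Inversion reverses this order, so

$$\operatorname{tr}\big(\Sigma^{-1}\mathbf M(s)\big)\le\operatorname{tr}\big(\Sigma_u^{-1}\mathbf M(u)\big)=\frac d{du}\log\det\Sigma_u.$$

The left side is the quantity to be bounded. Averaging over $u\in[0,l]$ bounds it by $l^{-1}\log\det(\Sigma_l/\lambda)$. Since $\operatorname{tr}\mathbf M\le L$, the arithmetic-geometric mean inequality bounds this by $(L/l)\log(1+l/\lambda)$. $\square$

**Proof of Proposition 4.** Let $J=[H^2,H]$. Define

$$A_hf(\mathbf x,s)=\frac1h\int_s^{s+h}f(\mathbf x,u)\,du,\qquad\nabla_hf(\mathbf x,s)=f(\mathbf x,s)-f(\mathbf x,s+h).$$

Since $A_h-A_{2h}=\frac12A_h\nabla_h$, on $J$ we have

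$$f=A_Hf+\frac12\sum_{\substack{h\text{ dyadic}\\H^2\le h\le H/2}}A_h\nabla_hf+(\mathrm{Id}-A_{H^2})f.\tag{7}$$

We repeatedly use $\int_{H^2}^hs^{-\gamma}ds\lesssim\ell h^{1-\gamma}$, which holds because $\gamma\le1$.

**Step 1 - The coarse piece.** Put $u[f]=w(\mathbb 1_JA_Hf+\mathbb 1_{(H,2H]}f)$. On $J$, Cauchy-Schwarz gives $\mathbb E_X|A_Hf|^2\le\|f\|_I^2/H$. Hence

$$\sigma^2(u[f])\lesssim\ell H^{-\gamma}\|f\|_I^2,\qquad\|u[f]\|_\infty\le H^{-2\gamma}\|f\|_\infty.$$

By Lemma 1, partition $\mathcal N-g^*$ into $\exp(O(H^{-1/2}))$ sets of sup-norm diameter at most $H$. In each set, fix an element of least $\|\cdot\|_I$ norm, and let $f^\flat$ denote this element for the set containing $f$. Then $\|f-f^\flat\|_I\le2\|f\|_I$, and

$$\frac{|\mathbb Z_n(u[f])|}{\|f\|_I+\delta}\le\frac{|\mathbb Z_n(u[f^\flat])|}{\|f^\flat\|_I+\delta}+\frac{|\mathbb Z_n(u[f-f^\flat])|}{\|f\|_I+\delta}.$$

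Both normalised families on the right have $\sigma^2\lesssim\ell H^{-\gamma}$ and log-cardinality $\lesssim H^{-2}$. The product of sup-norm and log-cardinality is $\lesssim H^{-1/2-2\gamma}/\delta$ for the first family and $\lesssim H^{-1-2\gamma}/\delta$ for the second. By (6), both products are $\lesssim n\delta$. Lemma 4 with singleton groups bounds the expected maximum by $O(\sqrt\ell\,\delta)$.

**Step 2 - The fine pieces.** Apart from the factor $1/2$, each remaining term in (7) has the form $AKf$. Here $(A,K)=(A_h,\nabla_h)$, or else $(A,K)=(\mathrm{Id},\mathrm{Id}-A_h)$ with $h=H^2$. Fix one such pair and put $J_h=[H^2,H+h]$.

The values of $Kf$ on $J_h$ involve only those of $f$ on $I$. With sup-norms over $\mathcal X\times I$,

$$|Kf|\le\min\big(2\|f\|_\infty,\ h\|\partial_sf\|_\infty\big)\ \text{ on }J_h,\qquad\|Kf\|_{J_h}\le2\|f\|_I.\tag{8}$$

For any function $v$ we also have

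$$\sigma^2(w\mathbb 1_JAv)\lesssim\ell h^{-\gamma}\|v\|_{J_h}^2.$$

Indeed, on $s\ge h$ use $s^{-\gamma}\le h^{-\gamma}$ and the fact that $A$ is an $L^2$ contraction. The range $H^2\le s<h$ occurs only when $A=A_h$, and there $\mathbb E_X|Av|^2\le\|v\|_{J_h}^2/h$.

The functions $u_f=w\mathbb 1_JAKf/(\|f\|_I+\delta)$ therefore satisfy

$$\sigma^2(u_f)\lesssim\ell h^{-\gamma},\qquad\|u_f\|_\infty\lesssim hH^{-2\gamma}/\delta.\tag{9}$$

**Step 3 - Grouping by the first layer.** For each $f\in\mathcal N-g^*$, fix a representation

$$f(\mathbf x,s)=\sum_{q=1}^{2Q}\psi_q\big(F_q(\mathbf x)+G_q(s)\big),$$

where $F_q$ is a sum of $d$ edges and $\psi_q,G_q$ are edges. Round $F_q$ to an element $\bar F_q$ of an $(H^4/h)$-net of such sums. Round $G_q'(0)$ to the nearest $v_q\in H\mathbb Z$. Group together all $f$ with the same $(\bar F_q,v_q)_{q\le 2Q}$.

By Lemma 1, the logarithm of the number of groups is $\lesssim h^{1/2}H^{-2}+\ell\lesssim h^{1/2}H^{-2}$. By (6) and (9), the last two terms in Lemma 4 are at most a constant times

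$$\delta\sqrt{\ell\,h^{1/2-\gamma}H^\gamma}+\delta\,h^{3/2}H^{-\gamma}\lesssim\sqrt\ell\,\delta.$$

The last inequality uses $H\le h^{1/2}$, $h\le H$ and $\gamma\le1$. It remains to bound the expected maximum within one group.

**Step 4 - One group.** Let $f^\circ$ be $f$ with each $F_q$ replaced by $\bar F_q$. Since $\psi_q'$ is Lipschitz, $|\partial_s(f-f^\circ)|\lesssim H^4/h$. By (8), $|K(f-f^\circ)|\lesssim H^4$ on $J_h$.

Apply Lemma 5 to each term of $f^\circ$ and concatenate the resulting vectors. This gives a vector $\mathbf e$ of the form in Proposition 3, of length $L\lesssim\ell H^{-2}$, that is common to the group. The operator $K$ multiplies each coordinate of $\mathbf e$ by a scalar of modulus at most two. Consequently, on $\mathcal X\times J_h$,

$$Kf=\theta_f^\dagger\mathbf e+\varrho_f,\qquad|\theta_f|\lesssim1,\qquad|\varrho_f|\lesssim H^4,$$

with both summands real.

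The functions $w\mathbb 1_JA\varrho_f/(\|f\|_I+\delta)$ have $\sigma^2\lesssim\ell H^{9-\gamma}/\delta^2=\ell H^{-\gamma}$ and sup-norm $\lesssim H^{4-2\gamma}/\delta$. There are at most $|\mathcal N|$ of them. By Lemma 4 with singleton groups and (6), they contribute $O(\sqrt\ell\,\delta)$.

For the main term, define $\Sigma$ as in Proposition 3 with interval $J_h$ and $\lambda=\delta^2$. By (8) and $\|\varrho_f\|_{J_h}\lesssim\delta$,

$$|\Sigma^{1/2}\theta_f|^2=\delta^2|\theta_f|^2+\|Kf-\varrho_f\|_{J_h}^2\lesssim(\|f\|_I+\delta)^2.$$

Cauchy-Schwarz gives, for every $f$ in the group,

$$\frac{|\mathbb Z_n(w\mathbb 1_JA\,\theta_f^\dagger\mathbf e)|}{\|f\|_I+\delta}\lesssim\big|\mathbb Z_n(w\mathbb 1_JA\,\Sigma^{-1/2}\mathbf e)\big|,$$

where $\mathbb Z_n$ acts coordinatewise. The right side does not depend on $f$. By (2), Jensen's inequality for $A$, and Proposition 3, its second moment is at most a constant times

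$$\frac1n\int_Js^{-\gamma}ds\ \sup_{u\in J_h}\mathbb E_X\big|\Sigma^{-1/2}\mathbf e(X,u)\big|^2\lesssim\frac{\ell H^{1-\gamma}}n\cdot\frac{\ell^2H^{-2}}H\asymp\ell^3\delta^2.$$

Each fine piece thus contributes $O(\ell^{3/2}\delta)$. There are $O(\ell)$ pieces, which proves the proposition. $\square$

### A.9 Technical Lemmas

**Lemma 1 (Nets).** *Let $0<\varepsilon\le1$. A ball of fixed radius in $W^{r,\infty}$ on an interval of length $l\lesssim1$ has a sup-norm $\varepsilon$-net with log-cardinality $\lesssim l\varepsilon^{-1/r}+\log(2/\varepsilon)$. The class $\mathcal F_r^{\rm KAN}$, and the class of sums of $d$ edges, have such nets with log-cardinality $\lesssim\varepsilon^{-1/r}$. Each net can be chosen inside its class.*

Proof: The first statement is the Kolmogorov-Tikhomirov bound [17]. All edges are $M$-Lipschitz, so changing each edge by at most $\varepsilon$ changes the output by $O(\varepsilon)$, by induction over the layers. Taking products of edge nets gives the second statement. Moving the centres into the class at most doubles the radius. $\square$

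**Lemma 2 (Extrapolation).** *If $\|f(\mathbf x,\cdot)\|_{W^{r,\infty}[0,2h]}\lesssim1$ for every $\mathbf x$, then $\|f\|_{[0,h]}\lesssim\|f\|_{[h,2h]}+h^{r+1/2}$. This applies to differences of elements of $\mathcal F_r^{\rm KAN}$.*

Proof: For each $\mathbf x$, the function is within $O(h^r)$ of a polynomial of degree less than $r$ on $[0,2h]$. On such polynomials the norms of $L^2[0,h]$ and $L^2[h,2h]$ are equivalent, uniformly in $h$ by scaling. Square the resulting bound and integrate over $\mathbf x$. The last statement follows from the chain rule. $\square$

**Lemma 3 (One-sided deviation).** *Let $\Lambda_1,\dots,\Lambda_N$ be functions of one observation with $|\Lambda_j|\le U$ and $\mathbb E\Lambda_j^2\le U\,\mathbb E\Lambda_j$. Then*

$$\mathbb E\max_j\big(\tfrac12\mathbb E\Lambda_j-\mathbb P_n\Lambda_j\big)_+\le\frac{2U\log(N+1)}n.$$

Proof: Put $\lambda=1/(2U)$. The inequality $e^{-y}\le1-y+y^2$ for $|y|\le1$ gives $\mathbb Ee^{-\lambda\Lambda_j}\le e^{-\lambda\mathbb E\Lambda_j/2}$. Hence $\mathbb E\exp\{n\lambda(\frac12\mathbb E\Lambda_j-\mathbb P_n\Lambda_j)\}\le1$. Bound the exponential of the maximum by one plus the sum of these exponentials, and apply Jensen's inequality. $\square$

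**Lemma 4 (Grouped maxima).** *Let $\mathcal U_1,\dots,\mathcal U_N$ be finite sets of real functions with $\sigma(u)\le\bar\sigma$ and $\|u\|_\infty\le U$. Put $W_j=\max_{u\in\mathcal U_j}|\mathbb Z_n(u)|$. Then*

$$\mathbb E\max_jW_j\lesssim\max_j\mathbb EW_j+\bar\sigma\sqrt{\frac{\log(2N)}n}+\frac{U\log(2N)}n.$$

*For singleton groups the first term can be omitted.*

Proof: Bousquet's inequality [18] concerns the supremum $W$ of the absolute sample averages of countably many centred functions, each bounded by $U'$ and with variance at most $v$. It states that, with probability at least $1-e^{-z}$,

$$W\le\mathbb EW+\sqrt{2z(v+2U'\mathbb EW)/n}+U'z/(3n).$$

The right side is at most $2\mathbb EW+\sqrt{2vz/n}+4U'z/(3n)$. By (2), this applies to each $W_j$ with $v\lesssim\bar\sigma^2$ and $U'\lesssim U$. Take a union bound and integrate the tail. For a singleton group, $\mathbb EW_j\lesssim\bar\sigma/\sqrt n$. $\square$

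**Lemma 5 (Exponential sums).** *Let $r=2$ and let $H$ be dyadic. Fix a sum $\bar F$ of $d$ covariate edges and a number $v$. There is a vector $\mathbf e$ of the form in Proposition 3, of length $\lesssim H^{-2}\log(1/H)$, with the following property. For every outer edge $\psi$ and every time edge $G$ with $|G'(0)-v|\le H$, there is $\theta$ with $|\theta|\lesssim1$ such that $\theta^\dagger\mathbf e$ is real and*

$$\big|\psi(\bar F(\mathbf x)+G(s))-\theta^\dagger\mathbf e(\mathbf x,s)\big|\lesssim H^4\qquad\text{on }\mathcal X\times[0,2H].$$

Proof: Extend $\psi$ to a function of period $4B$ with $W^{2,\infty}$ norm $\lesssim1$, and translate it to absorb $G(0)$. Put $z=\bar F(\mathbf x)+vs$ and $\Gamma(s)=G(s)-G(0)-vs$. On $[0,2H]$ we have $|\Gamma^{(j)}|\lesssim H^{2-j}$ for $j=0,1,2$. By scaling, $\Gamma$ extends to a function of period $4H$ with the same bounds. Taylor's theorem gives

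$$\psi(z+\Gamma(s))=\psi(z)+\psi'(z)\Gamma(s)+O(H^4).$$

Jackson's theorem [19, Ch. 7] states that a function $f\in W^{j,\infty}$ of period $P$ is within $O((P/N)^j\|f^{(j)}\|_\infty)$ of a trigonometric polynomial of degree at most $N$. Let $2^p=H^{-2}$. We obtain real trigonometric polynomials $\Psi$, $\Pi_j$ and $\Gamma_j$, of degrees at most $2^p$, $2^j$ and $2^j$, with

$$\|\psi-\Psi\|_\infty\lesssim H^4,\qquad\|\psi'-\Pi_j\|_\infty\lesssim2^{-j},\qquad\|\Gamma-\Gamma_j\|_\infty\lesssim H^24^{-j}.$$

With $\Gamma_{-1}=0$, set

$$\Phi(z,s)=\Psi(z)+\sum_{j=0}^p\Pi_{p-j}(z)\,\big(\Gamma_j(s)-\Gamma_{j-1}(s)\big).$$

Its distance from $\psi(z)+\psi'(z)\Gamma(s)$ is at most a constant times

$$H^4+\sum_{j=0}^p2^{j-p}H^24^{-j}+H^24^{-p}\lesssim H^4.$$

The frequencies of $\Phi$ lie in the union of the boxes $[-2^{p-j},2^{p-j}]\times[-2^j,2^j]$, $0\le j\le p$. This union contains $O((p+1)2^p)$ integer points and does not depend on $\psi$ or $G$. Since $\Phi$ is bounded on the two-dimensional torus, Parseval's identity bounds the Euclidean norm of its coefficient vector.

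Finally, substituting $z=\bar F(\mathbf x)+vs$ turns each character into $\alpha(\mathbf x)e^{\mathrm i\xi s}$ with $|\alpha|=1$. These functions form $\mathbf e$. $\square$
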